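\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\alg}{\textsc{Alg}_{\mathrm{double}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\mi}{mid}
\DeclareMathOperator{\sgn}{sgn}

\title{Incremental Maximization of Classical and\\ Potential-Based Flows in Arbitrary Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of building a network edge by edge so that, for every budget, its $s$-$t$-flow is comparable to that of the best network of this cost. For classical flows with capacities in $[1,M]$, the known guarantee is a factor of $2M$. For potential-based flows, guarantees were known on parallel edges. We show that every undirected network with arbitrary costs has an order that loses only an absolute constant factor, as soon as the optimum exceeds a constant multiple of what one edge can carry. This holds for classical flows and for electrical, water, and gas flows with bounded potentials. For potential-based flows of degree $r\ge1$ whose ratios of cost to resistance lie in $[1,M]$, we show that the best competitive ratio over all budgets is $\Theta(M^{1/r})$. These results follow from a structural theorem: if no edge carries more than half of a flow, then edges making up a constant fraction of the cost can be deleted so that a constant fraction of the flow can still be routed, without increasing the load of any edge.
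\end{abstract}

\section{Introduction}

Transport networks for power, water, or hydrogen are built over many years, and they are put to use long before they are finished. They combine lines of very different sizes, and a single line is worthless until it is part of a connection between supply and demand. This paper asks whether such a network can always be built in an order in which every intermediate stage is useful, compared to the best network that the money spent so far could have bought.

We use the model of Disser, Klimm, Lutz, and Weckbecker~\cite{DKLW}. There is a finite ground set $E$ with weights (costs) $w\colon E\to\R_{\ge0}$ and a monotone objective $f\colon 2^E\to\R_{\ge0}$. For a budget $C\ge0$, let
\[
f^*(C):=\max\{f(S)\mid S\subseteq E,\ w(S)\le C\},
\]
and let $S^*(C)$ be a set attaining the maximum. An \emph{incremental solution} is an ordering $\pi$ of $E$, and $\pi(C)$ is its longest prefix of weight at most $C$. The solution is \emph{$\rho$-competitive} if $f^*(C)\le\rho f(\pi(C))$ for all $C\ge0$.

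Disser et al.\ identify two obstacles to competitive solutions. One is heterogeneity: two parallel edges of capacities $1$ and $M$ can force a ratio of $M$. The other is complementarity: edges in series have value only together. They exclude complementarity by assuming that $f$ is fractionally subadditive, which covers potential-based flows on parallel edges. For classical flows in general graphs with capacities in $[1,M]$, they obtain the ratio $2M$ by treating all capacities as equal.

The lower bound of $M$ concerns a budget at which the optimum consists of one edge. In contrast, ignoring capacities loses a factor of $\Omega(M)$ at arbitrarily large flow values. This happens, for example, with many parallel edges of weight $1$ and capacity $1$ next to many of weight $2$ and capacity $M$. It is therefore natural to ask whether the two obstacles matter only at the start. The alternative would be a network whose flow is far larger than any of its edges, but which carries almost nothing until almost all of it has been paid for. We show that no such undirected network exists.

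To treat all flow models at once, we fix some notation. Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, and let $s\ne t$ be two of its vertices. A \emph{flow} $x$ gives each edge a direction and a load $x_e\ge0$, subject to flow conservation outside $\{s,t\}$. Its value $\val(x)$ is the net outflow of $s$. It is \emph{acyclic} if the edges of positive load contain no directed cycle. An edge is \emph{light} if $x_e\le\val(x)/2$, and \emph{heavy} otherwise. We write $x(T):=\sum_{e\in T}x_e$, and $\delta(X)$ denotes the set of edges with exactly one endpoint in $X\subseteq V$. For $T\subseteq E$, let
\[
\lambda_x(T):=\min\{x(\delta(X)\cap T)\mid s\in X\subseteq V\setminus\{t\}\}.
\]
This is the maximum value of a flow that uses only edges $e\in T$, in either direction, with load at most $x_e$. If $x$ is acyclic and $\val(x)>0$, the cut $X=\{s\}$ shows that $\lambda_x(T)\le\val(x)$.

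\begin{assumption}\label{as:main}
The function $f$ is monotone. Moreover, for every $S\subseteq E$ with $f(S)>0$, there are an undirected graph with edge set $S$ and an acyclic flow $x$ of value $f(S)$ in it such that
\begin{equation}
f(T)\ge\frac{\lambda_x(T)^2}{4f(S)}\qquad\text{for all }T\subseteq S.\tag{FC}\label{eq:FC}
\end{equation}
\end{assumption}

We fix such a flow for each $S$ and call it the \emph{flow certificate} of $S$. Condition~\eqref{eq:FC} says that a subset that can route a fraction $\eta$ of the certificate retains a fraction $\eta^2/4$ of the value. In particular, it holds if $f(T)\ge\lambda_x(T)$. The following objectives satisfy the assumption.

\begin{example}[Fractionally subadditive objectives]
If $f$ is fractionally subadditive, then for each $S$ there is $x\in\R^S_{\ge0}$ with $x(S)=f(S)$ and $x(T)\le f(T)$ for all $T\subseteq S$~\cite{Feige,DKLW}. This is a flow certificate on parallel edges.
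\end{example}

\begin{example}[Classical flows]\label{ex:classical}
In the \emph{incremental maximum flow problem}, $G=(V,E)$ is an undirected graph with capacities $u\colon E\to\R_{\ge0}$, and $f(S)$ is the maximum value of a flow in $(V,S)$ with $x_e\le u(e)$ for all $e\in S$.
\end{example}

\begin{example}[Potential-based flows]\label{ex:potential}
Let $G=(V,E)$ be an undirected graph and $\bar p>0$. Every edge has a \emph{flow law} $\phi_e\colon\R\to\R$ that is odd, continuous, nondecreasing, and concave on $\R_{\ge0}$. A flow in $(V,T)$ is \emph{potential-based} if there is $p\in[0,\bar p]^V$ with $p_s=\bar p$ and $p_t=0$ such that every edge $e=\{v,v'\}\in T$ with $p_v\ge p_{v'}$ carries $\phi_e(p_v-p_{v'})$ from $v$ to $v'$. The objective $f(S)$ is the largest value of a potential-based flow in $(V,T)$, over all $T\subseteq S$.

The flows have \emph{degree} $r\ge1$ if $\phi_e(z)=\sgn(z)(|z|/\beta(e))^{1/r}$ for resistances $\beta(e)>0$. The degrees $1$, $1.852$, and $2$ model power, water, and gas networks~\cite{Boerner,Gross}. An edge with a valve that limits its load to $u(e)$ is modeled by truncating $\phi_e$ at $\pm u(e)$.
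\end{example}

\subsection{Our results}

Call a set $S$ with $f(S)>0$ a \emph{trunk} if more than half of its weight lies on heavy edges of its certificate. Let $\Delta$ be the largest value of a trunk, with $\Delta:=0$ if there is none. Every trunk has a heavy edge, so $\Delta$ is at most twice the largest load of a single edge. Our main result says that, up to a constant factor, trunks are the only obstacle to competitive solutions.

\begin{theorem}\label{thm:main}
There is an absolute constant $\rho$ such that, for every objective satisfying Assumption~\ref{as:main} and all weights, some incremental solution $\pi$ satisfies
\[
f^*(C)\le\rho\cdot\max\{f(\pi(C)),\Delta\}\qquad\text{for all }C\ge0.
\]
\end{theorem}

For flows, this has the following consequences.

\begin{corollary}\label{cor:flows}
The following statements hold for arbitrary undirected graphs.
\begin{enumerate}[label=(\roman*)]
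\item For classical flows with arbitrary weights and capacities at most $M$, some incremental solution satisfies $f^*(C)\le\rho f(\pi(C))$ for all $C$ with $f^*(C)>2\rho M$.
\item The same holds for potential-based flows, with $M:=\max_{e\in E}\phi_e(\bar p)$.
\item For potential-based flows of degree $r\ge1$ with $w(e)/\beta(e)\in[1,M]$ for all $e\in E$, the best competitive ratio that can be guaranteed lies in $[M^{1/r},4\rho M^{1/r}]$.
\end{enumerate}
\end{corollary}

Statement~(iii) holds for all budgets. With $M=1$, it gives a constant competitive ratio for every network built from one type of pipe, where cost and resistance are both proportional to length.

The core of the paper is the following property of flows, which makes no reference to incremental solutions.

\begin{theorem}\label{thm:thin}
Let $\varepsilon:=2^{-20}$. Let $x$ be an acyclic flow of positive value in an undirected graph $G=(V,E)$, let $L$ be its set of light edges, and let $w\colon E\to\R_{\ge0}$. Then there is $D\subseteq L$ with
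\[
w(D)\ge\varepsilon\,w(L)\qquad\text{and}\qquad\lambda_x(E\setminus D)\ge\varepsilon\val(x).
\]
\end{theorem}

If all loads are equal, the flow splits into edge-disjoint paths, and one deletes the more expensive half of them. Theorem~\ref{thm:thin} replaces this use of Menger's theorem when the loads range over arbitrarily many scales. Its constant depends neither on the number of scales nor on the size of the graph.

Our results have three limitations. The constant $\rho$ that we obtain is very large, and, as in~\cite{DKLW}, we do not restrict running times. The proof may reverse the flow on an edge, so it does not cover directed graphs, for which the ratio $2M$ of~\cite{DKLW} does hold. Finally, Disser et al.\ constrain potential-based flows by edge capacities that must be met without limiting valves, whereas we bound the potentials, as in~\cite{Boerner}. Their variant satisfies Assumption~\ref{as:main} on parallel edges, and we leave it open on general graphs.

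Section~\ref{sec:ub} proves Theorems~\ref{thm:thin} and~\ref{thm:main}. Section~\ref{sec:lb} contains lower bounds, and Section~\ref{sec:flows} derives Corollary~\ref{cor:flows}.

\subsection{Related Work}

The closest work is that of Disser et al.~\cite{DKLW}. For fractionally subadditive objectives with singleton values in $[1,M]$, they prove the ratio $\max\{3.293\sqrt M,2M\}$. Their analysis uses that the optimum grows at most linearly in the budget, up to the value of one element. For flows in general graphs, this fails by an unbounded factor (Proposition~\ref{prop:linear}). Their bound for classical flows builds on an algorithm of Kalinowski et al.~\cite{Kalinowski}, who, like Hartline and Sharp~\cite{HartlineSharp}, maximize the sum of the flow values over time.

Bernstein et al.~\cite{Bernstein} obtained constant competitive ratios under a cardinality constraint for accountable objectives, where every set has an element whose removal loses at most a proportional share of the value. This setting was studied further in~\cite{DKSW}, and Disser and Weckbecker~\cite{DW} extended it to include subadditive objectives. Bienkowski et al.~\cite{Bienkowski} improved on the greedy algorithm for submodular objectives. Megow and Mestre~\cite{MegowMestre} gave instance-sensitive guarantees for additive objectives under a knapsack constraint. All of these results need a form of diminishing returns that flow objectives lack.

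Potential-based flows go back to Birkhoff and Diaz~\cite{BirkhoffDiaz}; see Gro\ss\ et al.~\cite{Gross} for algorithmic results. Network design for a single budget or demand was studied by B\"orner et al.~\cite{Boerner} for potential-based flows and by Chakrabarty et al.~\cite{CCKK} for capacitated networks. Chan et al.~\cite{Chan} gave a constant-factor approximation for minimizing the effective resistance under unit costs and unit resistances. They sample paths from a flow decomposition, and their guarantee deteriorates with the ratio of the resistances.

Theorem~\ref{thm:thin} is reminiscent of sparsification. Independent sampling preserves cuts when each edge is smaller than the global minimum cut by a logarithmic factor~\cite{Karger}. The theorem of Marcus et al.~\cite{MSS} splits a graph into two spectrally similar halves when all leverage scores are small. Neither condition holds even for a union of long disjoint $s$-$t$-paths. We are not aware of an earlier version of Theorem~\ref{thm:thin} for general loads.

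Our proof borrows several standard ideas: budget doubling (see, e.g.,~\cite{Lin,Bernstein}), removing a sparse cut to obtain a well-linked remainder~\cite{CKS,SaranurakWang}, randomly shifted grids~\cite{Arora}, and Lindley's recursion for the workload of a queue~\cite{Lindley}.

\section{Upper bound}\label{sec:ub}

We first describe the algorithm. If $f(E)=f^*(0)$, then every order that starts with the elements of weight zero is optimal. Otherwise, let
\[
C_0:=\min\{w(S)\mid f(S)>f^*(0)\}>0.
\]
Algorithm $\alg$ starts with the elements of weight zero. In phase $i=0,1,\dots$, it appends the missing elements of $S^*(2^iC_0)$ in any order. After the first phase with $2^iC_0\ge w(E)$, it appends all remaining elements.

This algorithm performs well if a constant factor in the budget changes the optimum by at most a constant factor. We deduce this from Theorem~\ref{thm:thin}, whose proof takes up most of the section.

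The idea is to cut the flow into consecutive slabs, each just long enough to be well connected. Since a slab is well connected, it behaves like a single vertex with respect to small cuts. Since it is only just long enough, it contains an expensive part that a constant fraction of the flow avoids. This reduces the theorem to a problem on a line: we must delete an expensive set of positions and bridge them using the flow that avoids them. A cut may change sides at any number of deleted positions, so even small differences between the bridges could add up. We therefore bridge every deleted position with exactly the same amount.

Until the end of the proof of Theorem~\ref{thm:thin}, fix $G$, $x$, and $w$ as in its statement, and scale $x$ so that $\val(x)=1$. Edges of load zero can be added to $D$ at no loss, so we assume there are none. Number the edges $e_1,\dots,e_m$ so that the indices increase along every directed path. Flow decomposition gives a random directed $s$-$t$-path $P$ with $\Pr[e\in P]=x_e$ for all $e$. For $\tau\in\{0,\dots,m\}$, let $P(\tau)$ be the vertex that $P$ has reached after traversing its edges of index at most $\tau$. Thus $P(0)=s$ and $P(m)=t$.

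A \emph{slab} is a set $I=\{e_{a+1},\dots,e_b\}$ with $0\le a<b\le m$. For $X\subseteq V$, let
\[
\nu_I(X):=\Pr[P(a)\in X]\qquad\text{and}\qquad d_I(X):=x(\delta(X)\cap I).
\]
We say that $P$ \emph{visits $X$ in $I$} if $P(\tau)\in X$ for some $\tau\in\{a,\dots,b\}$. In that case, $P(a)\in X$ or $P$ uses an edge of $\delta(X)\cap I$. Hence
\begin{equation}
\Pr[P\text{ visits }X\text{ in }I]\le\nu_I(X)+d_I(X).\label{eq:visit}
\end{equation}
Note that a path using an edge of $I$ visits both endpoints of this edge in $I$.

For every slab $I$, fix a set $Z(I)\subseteq V$ that maximizes $\nu_I(Z)-4d_I(Z)$ subject to $\nu_I(Z)\le2/3$. Since the empty set is feasible,
\begin{equation}
d_I(Z(I))\le\tfrac14\nu_I(Z(I)).\label{eq:sparse}
\end{equation}
The slab is \emph{mixing} if $\nu_I(Z(I))\le1/6$.

Every slab $I$ that ends with $e_m$ is mixing. Indeed, let $Z:=Z(I)$. If $t\in Z$, then $d_I(Z)\ge1-\nu_I(Z)\ge1/3$, contradicting~\eqref{eq:sparse}. So $t\notin Z$, which gives $d_I(Z)\ge\nu_I(Z)$, and~\eqref{eq:sparse} forces $\nu_I(Z)=0$.

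We can therefore partition $E$ into consecutive slabs $I_1,\dots,I_n$, where $I_i$ is the shortest mixing slab that starts with the first edge not in $I_1\cup\dots\cup I_{i-1}$. We write $[n]:=\{1,\dots,n\}$, $\nu_i:=\nu_{I_i}$, and $Z_i:=Z(I_i)$. Let $K_i$ be the set of edges of $I_i$ with no endpoint in $Z_i$.

\begin{lemma}\label{lem:slabs}
For all $i\in[n]$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Pr[P\text{ visits }Z_i\text{ in }I_i]\le1/4$.
\item If $\nu_i(Y)\le1/2$, then $\Pr[P\text{ visits }Y\setminus Z_i\text{ in }I_i]\le5\,x(\delta(Y)\cap K_i)$.
\item There is $U_i\subseteq K_i\cap L$ with $w(U_i)\ge w(K_i\cap L)/3$ and $\Pr[P\cap U_i=\emptyset]\ge1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:visit} and~\eqref{eq:sparse}, the probability in~(a) is at most $\frac54\cdot\frac16\le\frac14$.

For~(b), let $R:=Y\setminus Z_i$ and $\kappa:=x(\delta(Y)\cap K_i)$. Then $\kappa$ is the load on the edges of $I_i$ between $R$ and $V\setminus(R\cup Z_i)$. Let $\kappa'$ be the load on the edges of $I_i$ between $R$ and $Z_i$. We have
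\[
d_{I_i}(R)=\kappa+\kappa'\qquad\text{and}\qquad d_{I_i}(Z_i\cup R)=d_{I_i}(Z_i)+\kappa-\kappa'.
\]
Since $\nu_i(Z_i\cup R)\le\frac16+\frac12=\frac23$, the optimality of $Z_i$ gives $\nu_i(R)\le4(\kappa-\kappa')$. By~\eqref{eq:visit}, the probability of visiting $R$ is at most $4(\kappa-\kappa')+\kappa+\kappa'\le5\kappa$.

For~(c), it suffices to cover $I_i\cap L$ by at most three sets, each of which $P$ avoids with probability at least $1/8$. We then intersect these sets with $K_i\cap L$ and take one of largest weight. Let $e$ be the last edge of $I_i$. The first set is $\{e\}\cap L$, which $P$ avoids with probability at least $1/2$. If $I':=I_i\setminus\{e\}$ is nonempty, it is not mixing, so $Z':=Z(I')$ satisfies $z:=\nu_{I'}(Z')\in(\frac16,\frac23]$. The second set consists of the edges of $I'$ with an endpoint in $Z'$. A path that uses one of them visits $Z'$ in $I'$, which has probability at most $z+z/4\le5/6$. The third set consists of the other edges of $I'$. A path that uses one of them visits $V\setminus Z'$ in $I'$, which has probability at most $1-z+z/4\le7/8$.
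\end{proof}

Next, we make precise that a slab behaves like a vertex. Given a cut $X$ with $s\in X$ and $t\notin X$, we define the \emph{side} of slab $i\in[n]$ to be $\sigma_i:=1$ if $\nu_i(X)>1/2$, and $\sigma_i:=0$ otherwise. We also set $\sigma_0:=1$ and $\sigma_{n+1}:=0$. Let $\kappa_i:=x(\delta(X)\cap K_i)$ for $i\in[n]$, and $\kappa_0:=\kappa_{n+1}:=0$. A path \emph{deviates at} $i\in[n]$ if it visits, in $I_i$, a vertex $v\notin Z_i$ with $\mathbf 1_X(v)\ne\sigma_i$.

\begin{lemma}\label{lem:sides}
For all $i\in[n]$, we have $\Pr[P\text{ deviates at }i]\le5\kappa_i$. If $\sigma_i\ne\sigma_{i+1}$ for some $i\in\{0,\dots,n\}$, then $\kappa_i+\kappa_{i+1}\ge1/10$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:slabs}(b), with $Y=V\setminus X$ if $\sigma_i=1$ and $Y=X$ otherwise.

For the second claim, note that $\sigma_1=1$ because $P(0)=s$, so $i\ge1$. If $i<n$, let $e_b$ be the last edge of $I_i$. The vertex $P(b)$ is visited both in $I_i$ and in $I_{i+1}$. By Lemma~\ref{lem:slabs}(a), it lies outside $Z_i\cup Z_{i+1}$ with probability at least $1/2$. In this event, $P$ deviates at $i$ or at $i+1$, so $5(\kappa_i+\kappa_{i+1})\ge1/2$. If $i=n$, then $\sigma_n=1$. Every path visits $t$ in $I_n$, so $t\notin Z_n$ by Lemma~\ref{lem:slabs}(a). Hence every path deviates at $n$, and $5\kappa_n\ge1$.
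\end{proof}

We now solve the problem on the line. A \emph{hop} $h$ has two integer \emph{ends} $0\le a_h<b_h\le n+1$ and a \emph{mass} $\mu_h>0$. It \emph{passes over} $i$ if $a_h<i<b_h$. Different hops may have the same ends.

\begin{lemma}\label{lem:hops}
Let $\gamma:=2^{-14}$ and $c\in\R^n_{\ge0}$. Consider a finite set of hops such that, for each $i\in[n]$, the hops passing over $i$ have total mass in $[1/8,1]$. Then there are a set $J\subseteq[n]$ and numbers $y_h\in[0,\mu_h]$ such that
\begin{enumerate}[label=(\alph*)]
\item $c(J)\ge2^{-17}c([n])$,
\item $y_h=0$ for every hop $h$ with an end in $J$,
\item $\sum_{h:\,a_h<i<b_h}y_h=\gamma$ for every $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use long hops to get close to $\gamma$ everywhere, and shorter hops to fill the remaining deficit. We show that, at a randomly chosen scale, the deficit can usually be filled exactly by the hops of that scale alone.

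We may assume that $c_i>0$ for all $i$. Otherwise, add $\eta$ to each $c_i$ and let $\eta\to0$, using that there are finitely many choices for $J$. Scale $c$ so that $c([n])=1$, and partition $[0,1)$ from left to right into half-open intervals $A_1,\dots,A_n$ of lengths $c_1,\dots,c_n$. The \emph{span} of a hop is the interval $\spn(h):=\bigcup_{a_h<i<b_h}A_i$. Hops with empty span get $y_h=0$ and are ignored. By assumption,
\begin{equation}
\sum_h\mu_h\,|\spn(h)|\ge\frac18.\label{eq:total}
\end{equation}

\paragraph{Step 1: Sorting the hops by scale.}
Choose $j_0\in\{0,\dots,4\}$ and $\xi\in[0,2)$ uniformly and independently. A \emph{cell} is an interval $[\xi+k2^j,\xi+(k+1)2^j)$, where $j,k\in\mathbb Z$, $j\le1$, and $j\equiv j_0\pmod 5$. The cells form a forest under inclusion in which each cell has $32$ children. The middle quarter $\mi(W)$ of a cell $W$ is the union of its $8$ middle children, and we write $\ell(W):=|\mi(W)|=|W|/4$.

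A hop $h$ \emph{fits} $W$ if $\mi(W)\subseteq\spn(h)$ and both endpoints of $\spn(h)$ lie in the interior of $W$. This implies $|W|/4\le|\spn(h)|<|W|$, so each hop fits at most one cell. Let $\theta(W)$ be the total mass of the hops that fit $W$, and let
\[
\Theta:=\sum_W\ell(W)\theta(W).
\]

For a hop $h$, let $j$ be the integer with $\alpha:=|\spn(h)|/2^j\in[\frac38,\frac34)$. Then $j\le1$, so cells of length $2^j$ exist with probability $1/5$. Given this, the relative position $z\in[0,1)$ of the left endpoint of $\spn(h)$ in its cell $W$ of length $2^j$ is uniform. The hop fits $W$ if
\[
\max\{0,\tfrac58-\alpha\}<z<\min\{\tfrac38,1-\alpha\},
\]
which has probability at least $1/8$. Moreover, $\ell(W)\ge|\spn(h)|/3$. By~\eqref{eq:total}, the expectation of $\Theta$ is at least $\frac15\cdot\frac18\cdot\frac13\cdot\frac18\ge2^{-10}$. We fix $j_0$ and $\xi$ such that
\begin{equation}
\Theta\ge2^{-10}=16\gamma.\label{eq:Theta}
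\end{equation}
From now on, we only consider the maximal cells that meet $[0,1)$, called \emph{roots}, and their descendants. The roots have total length at most $4$.

If $\theta(W)>0$, the \emph{block} of $W$ is $J(W):=\{i\in[n]\mid A_i\cap\mi(W)\ne\emptyset\}$. It consists of consecutive integers and satisfies $c(J(W))\ge\ell(W)$. Every hop that fits $W$ passes over all of $J(W)$. Therefore
\begin{equation}
\text{the closure of $A_i$ lies in the interior of $W$ for all $i\in J(W)$.}\label{eq:inside}
\end{equation}
Since the hops over any index have mass at most $1$, we also have
\begin{equation}
\sum_{W:\,i\in J(W)}\theta(W)\le1\qquad\text{for all }i\in[n].\label{eq:pack}
\end{equation}
In particular, $\sum_{W:\,z\in\mi(W)}\theta(W)\le1$ for every point $z$. Integrating over a cell $W'$ gives
\begin{equation}
\sum_{W\subseteq W'}\ell(W)\theta(W)\le|W'|=4\ell(W').\label{eq:carleson}
\end{equation}

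A hop is \emph{above} $W$ if it fits a proper ancestor of $W$. Let $\omega(W)$ be the total mass of the hops above $W$ whose span has an endpoint in the interior of $W$. A hop contributes to at most two cells on each level below the cell that it fits. Hence
\begin{equation}
\sum_W\ell(W)\omega(W)\le\sum_{W'}\theta(W')\cdot2\sum_{k\ge1}\frac{\ell(W')}{32^k}=\frac{2}{31}\Theta.\label{eq:omega}
\end{equation}

\paragraph{Step 2: Packing the hops from long to short.}
\emph{Mark} each cell $W$ independently with probability $\theta(W)/16$. A hop is \emph{free} if neither of its ends lies in the block of a marked cell. By~\eqref{eq:pack}, each hop is free with probability at least $7/8$. Let $g(W)\le\theta(W)$ be the mass of the free hops that fit $W$. Then
\begin{equation}
\mathbb E\Bigl[\sum_W\ell(W)\bigl(\theta(W)-g(W)\bigr)\Bigr]\le\frac18\Theta.\label{eq:free}
\end{equation}

We define preliminary values $\hat y_h\in[0,\mu_h]$, proceeding from the roots downwards. The \emph{deficit} of a cell $W$ is the step function
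\[
Q_W(z):=\gamma-\sum_{h\text{ above }W:\ z\in\spn(h)}\hat y_h\qquad\text{for }z\in W.
\]
We distribute a total of $\min\{g(W),\min Q_W\}$ over the free hops that fit $W$. All other hops that fit $W$ get $\hat y_h=0$. By induction, all deficits are nonnegative, and $Q_{W'}\le Q_W$ on each child $W'$ of $W$.

A span with no endpoint in the interior of $W$ contains $W$ or is disjoint from it. Thus $\max Q_W-\min Q_W\le\omega(W)$. On a child $W'\subseteq\mi(W)$, the deficit decreases by the entire amount distributed at $W$. For such a child, we obtain
\[
\max Q_{W'}\le\max\{\max Q_W-g(W),\ \omega(W)\}.
\]
It follows by induction that $Q_W\le B(W)$, where $B(W):=\gamma$ for roots and, for a child $W'$ of $W$,
\begin{equation}
B(W'):=\begin{cases}\max\{B(W)-g(W),0\}+\omega(W)&\text{if }W'\subseteq\mi(W),\\ B(W)&\text{otherwise.}\end{cases}\label{eq:lindley}
\end{equation}
Summing over the children $W'$ of $W$ gives
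\[
\sum_{W'}|W'|\,B(W')=|W|\,B(W)-\ell(W)\min\{B(W),g(W)\}+\ell(W)\omega(W).
\]
These identities telescope over the levels. Since $B\ge0$ and the roots have total length at most $4$, we conclude that
\begin{equation}
\sum_W\ell(W)\min\{B(W),g(W)\}\le4\gamma+\sum_W\ell(W)\omega(W).\label{eq:telescope}
\end{equation}

\paragraph{Step 3: Selecting cells with a small deficit.}
Let $B^0(W)$ be the value that $B(W)$ would have if $W$ were unmarked and all other marks were unchanged. The values $\theta$ and $\omega$ do not depend on the marks. Marking $W$ affects only hops with an end in $J(W)$. By~\eqref{eq:inside}, the span of such a hop has an endpoint in the interior of $W$. So marking $W$ decreases the values $g$ of the proper ancestors of $W$ by at most $\omega(W)$ in total, and it increases none of them. By~\eqref{eq:lindley},
\begin{equation}
B^0(W)\le B(W)\le B^0(W)+\omega(W).\label{eq:decouple}
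\end{equation}

Call $W$ \emph{good} if $B^0(W)+\omega(W)\le\theta(W)$, and \emph{bad} otherwise. This does not depend on the mark of $W$. By~\eqref{eq:decouple}, a good cell satisfies $Q_W\le\theta(W)$. A bad cell satisfies $B(W)+\omega(W)>\theta(W)\ge g(W)$, and hence $g(W)\le\min\{B(W),g(W)\}+\omega(W)$. From~\eqref{eq:telescope}, \eqref{eq:Theta}, and~\eqref{eq:omega}, we get
\[
\sum_{W\text{ bad}}\ell(W)g(W)\le4\gamma+2\sum_W\ell(W)\omega(W)\le\Bigl(\frac14+\frac4{31}\Bigr)\Theta.
\]
Taking expectations and adding~\eqref{eq:free} yields
\begin{equation}
\sum_W\ell(W)\theta(W)\Pr[W\text{ is bad}]\le\Bigl(\frac14+\frac4{31}+\frac18\Bigr)\Theta.\label{eq:bad}
\end{equation}
Furthermore, by a union bound and~\eqref{eq:carleson},
\begin{equation}
\sum_W\ell(W)\theta(W)\Pr[\text{a proper ancestor of $W$ is marked}]\le\sum_{W'}\frac{\theta(W')}{16}\cdot4\ell(W')=\frac14\Theta.\label{eq:ancestor}
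\end{equation}

A cell is \emph{selected} if it is marked and good and has no marked proper ancestor. The last two conditions are independent of the first. By~\eqref{eq:bad} and~\eqref{eq:ancestor},
\[
\mathbb E\Bigl[\sum_{W\text{ selected}}\ell(W)\Bigr]\ge\frac{\Theta}{16}\Bigl(1-\frac14-\frac4{31}-\frac18-\frac14\Bigr)\ge\frac{\Theta}{128}\ge2^{-17}.
\]
Fix a marking for which this sum is at least $2^{-17}$, and let $J$ be the union of the blocks of the selected cells. The selected cells are pairwise disjoint. By~\eqref{eq:inside}, so are their blocks, and~(a) follows.

\paragraph{Step 4: Filling the deficits.}
Let $W$ be selected. A hop with $\hat y_h>0$ is free, so it has no end in $J(W)$, and it passes over all of $J(W)$ or over none of it. Hence $Q_W$ has a constant value $q_W$ on $\bigcup_{i\in J(W)}A_i$. Since $W$ is good, $0\le q_W\le\theta(W)$.

We now define $y$. If $h$ fits a cell that is not contained in a selected cell, let $y_h:=\hat y_h$. For each selected cell $W$, distribute a total of $q_W$ over all hops that fit $W$, free or not, subject to $0\le y_h\le\mu_h$. All other hops get $y_h:=0$.

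To verify~(b), note that hops of the first kind with $y_h>0$ are free. So let $h$ fit a selected cell $W$, and suppose that it has an end $i\in J(W')$ for a selected cell $W'$. The closure of $A_i$ contains an endpoint of $\spn(h)$. This point lies in $W$ and, by~\eqref{eq:inside}, in $W'$, so $W=W'$. But $h$ passes over all of $J(W)$, a contradiction.

To verify~(c), let $i\in J(W)$ for a selected cell $W$. A hop over $i$ with $y_h>0$ fits a cell containing $A_i$, and this cell is not a proper descendant of $W$. So the hop is above $W$ or fits $W$. The hops above $W$ have $y_h=\hat y_h$ and contribute $\gamma-q_W$. The hops that fit $W$ contribute $q_W$.
\end{proof}

We can now combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let $K:=K_1\cup\dots\cup K_n$. We distinguish two cases.

\paragraph{Case 1: $w(L\setminus K)\ge w(L)/2$.}
Let $D:=L\setminus K$. For every cut $X$, we have $\sigma_0\ne\sigma_{n+1}$, so $\sigma_i\ne\sigma_{i+1}$ for some $i$. Lemma~\ref{lem:sides} gives $x(\delta(X)\cap K)\ge1/10$. Hence $\lambda_x(E\setminus D)\ge1/10$.

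\paragraph{Case 2: $w(L\cap K)\ge w(L)/2$.}
Take the sets $U_i$ from Lemma~\ref{lem:slabs}(c), and let $c_i:=w(U_i)$, so that $c([n])\ge w(L)/6$. For each path $P'$ with $\Pr[P=P']>0$, and for any two consecutive elements $a<b$ of
\[
\{0\}\cup\{i\in[n]\mid P'\cap U_i\ne\emptyset\}\cup\{n+1\},
\]
create a hop with ends $a$ and $b$ and mass $\Pr[P=P']$. The hops over $i$ have total mass $\Pr[P\cap U_i=\emptyset]\in[1/8,1]$. Let $J$ and $y$ be given by Lemma~\ref{lem:hops}, and let $D:=\bigcup_{i\in J}U_i$. Then $w(D)\ge2^{-17}w(L)/6\ge\varepsilon w(L)$.

Consider a cut $X$ with $s\in X$ and $t\notin X$, and let $\kappa:=x(\delta(X)\setminus D)$. We have to show that $\kappa\ge\varepsilon$, so we may assume $\kappa<1/10$. The sets $K_i$ with $i\notin J$ are disjoint from each other and from $D$. Thus
\begin{equation}
\sum_{i\notin J}\kappa_i\le\kappa.\label{eq:kappa}
\end{equation}
By Lemma~\ref{lem:sides}, $\sigma_i\ne\sigma_{i+1}$ is then possible only if $i\in J$ or $i+1\in J$. In both cases, Lemma~\ref{lem:hops}(b) and~(c) give $\sum_{h:\,a_h\le i<b_h}y_h=\gamma$. Therefore
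\[
\sum_hy_h(\sigma_{a_h}-\sigma_{b_h})=\sum_{i=0}^n(\sigma_i-\sigma_{i+1})\sum_{h:\,a_h\le i<b_h}y_h=\gamma\sum_{i=0}^n(\sigma_i-\sigma_{i+1})=\gamma.
\]
Call a hop \emph{crossing} if it has no end in $J$ and $\sigma_{a_h}\ne\sigma_{b_h}$. We have shown that the crossing hops have total mass at least $\gamma$.

It remains to bound this mass from above. Consider a crossing hop of a path $P'$ with ends $a$ and $b$. Let $v$ be the head of the last edge of $P'$ in $U_a$, or $v:=s$ if $a=0$. Let $v'$ be the tail of the first edge of $P'$ in $U_b$, or $v':=t$ if $b=n+1$. The subpath of $P'$ from $v$ to $v'$ contains no edge of any $U_i$. If $a\ge1$, then $P'$ visits $v$ in $I_a$, and $v\notin Z_a$ because $U_a\subseteq K_a$. The same holds for $v'$ and $b$ if $b\le n$. So, unless $P'$ deviates at $a$ or at $b$, we have $\mathbf 1_X(v)=\sigma_a\ne\sigma_b=\mathbf 1_X(v')$, and the subpath contains an edge of $\delta(X)\setminus D$.

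The subpaths of different hops of one path are edge-disjoint. Hence the hops whose subpath meets $\delta(X)\setminus D$ have total mass at most $\kappa$. Each index is an end of at most two hops of each path. By Lemma~\ref{lem:sides} and~\eqref{eq:kappa}, the crossing hops whose path deviates at one of their ends therefore have total mass at most $2\sum_{i\notin J}5\kappa_i\le10\kappa$. Together, we obtain $11\kappa\ge\gamma=2^{-14}$, and so $\kappa\ge\varepsilon$.
\end{proof}

We return to an objective $f$ that satisfies Assumption~\ref{as:main}, and define
\[
\rho:=(4/\varepsilon^2)^{4/\varepsilon}\qquad\text{and}\qquad\bar f(C):=\max\{f^*(C),\Delta\}.
\]
Theorem~\ref{thm:thin} implies that $\bar f$ grows at most polynomially in the budget.

\begin{lemma}\label{lem:growth}
For all $C\ge0$, we have $\bar f(C)\le\rho\,\bar f(C/4)$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}
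\bar f(C)\le\frac4{\varepsilon^2}\,\bar f\bigl((1-\varepsilon/2)C\bigr).\label{eq:step}
\end{equation}
This is clear if $f^*(C)\le\Delta$. Otherwise, $S:=S^*(C)$ has positive value and is not a trunk. So the light edges of its certificate $x$ have weight at least $w(S)/2$. By Theorem~\ref{thm:thin}, there is $T\subseteq S$ with $w(T)\le(1-\varepsilon/2)w(S)$ and $\lambda_x(T)\ge\varepsilon f(S)$. Now~\eqref{eq:FC} gives $f(T)\ge\varepsilon^2f(S)/4$, which proves~\eqref{eq:step}. The lemma follows by applying~\eqref{eq:step} $4/\varepsilon$ times, since $(1-\varepsilon/2)^{4/\varepsilon}\le e^{-2}\le1/4$.
\end{proof}

The following statement contains Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:alg}
The solution $\pi$ computed by $\alg$ satisfies $f^*(C)\le\rho\max\{f(\pi(C)),\Delta\}$ for all $C\ge0$. Moreover, it is $\rho\max\{1,\Delta/f^*(C_0)\}$-competitive.
\end{theorem}

\begin{proof}
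For $C<C_0$, we have $f(\pi(C))\ge f^*(0)=f^*(C)$. For $C\ge C_0$, choose $i\ge0$ with $(2^{i+1}-1)C_0\le C<(2^{i+2}-1)C_0$. The elements added up to phase $i$ have weight at most $C$, so $f(\pi(C))\ge f^*(2^iC_0)$. This also holds if the last phase occurs before phase $i$, because then $f(\pi(C))=f(E)$. Since $C/4\le2^iC_0$, Lemma~\ref{lem:growth} yields
\[
f^*(C)\le\rho\,\bar f(2^iC_0)\le\rho\max\{f(\pi(C)),\Delta\}.
\]
The second claim follows because $f(\pi(C))\ge f^*(C_0)>0$ for all $C\ge C_0$.
\end{proof}

\section{Lower bound}\label{sec:lb}

The first two bounds in this section adapt the two-edge example of~\cite{DKLW}. We begin by showing that the threshold in Corollary~\ref{cor:flows}(i) has the right order of magnitude.

\begin{proposition}
Let $\rho'\ge1$ and $\Delta'\ge0$. Suppose that every instance of the incremental maximum flow problem with capacities at most $M$ has a solution $\pi$ with $f^*(C)\le\rho'\max\{f(\pi(C)),\Delta'\}$ for all $C$. Then $\Delta'\ge M/(2\rho'^2)$.
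\end{proposition}

\begin{proof}
Take two parallel edges, one of weight $1$ and capacity $M/(2\rho')$, and one of weight $2$ and capacity $M$. If $\pi$ starts with the first edge, the budget $C=2$ forces $M\le\rho'\Delta'$. Otherwise, the budget $C=1$ forces $M/(2\rho')\le\rho'\Delta'$.
\end{proof}

\begin{proposition}\label{prop:degree}
For potential-based flows of degree $r$ with $w(e)/\beta(e)\in[1,M]$ for all $e\in E$, no competitive ratio below $M^{1/r}$ can be guaranteed.
\end{proposition}

\begin{proof}
For $\eta>0$, take parallel edges $a$ and $b$ with $w(a)=\beta(a)=1$, $w(b)=1+\eta$, and $\beta(b)=(1+\eta)/M$. A solution with a finite ratio at $C=1$ starts with $a$. Its ratio at $C=1+\eta$ is then at least $f(\{b\})/f(\{a\})=(M/(1+\eta))^{1/r}$. Let $\eta\to0$.
\end{proof}

For fractionally subadditive objectives with singleton values in $[1,M]$, Disser et al.~\cite{DKLW} show that $f^*(C')\le\frac{C'}{C}(f^*(C)+M)$ for $0<C\le C'\le w(E)$. For flows, this inequality fails even up to a constant factor. Thus the polynomial growth in Lemma~\ref{lem:growth} cannot be improved to linear growth.

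\begin{proposition}\label{prop:linear}
For every integer $M\ge2$, there are an instance of the incremental maximum flow problem with capacities in $[1,M]$ and budgets $0<C\le C'=w(E)$ such that
\[
f^*(C')\ge\frac M6\cdot\frac{C'}{C}\bigl(f^*(C)+M\bigr).
\]
\end{proposition}

\begin{proof}
There are $M$-regular graphs of arbitrarily large girth~\cite{ErdosSachs}. By passing to the bipartite double cover, we obtain an $M$-regular bipartite graph $H$ of girth greater than $M^2$, with $k\ge M$ vertices on each side. Give its edges weight and capacity $1$. Join $s$ to every vertex on one side and $t$ to every vertex on the other side, by edges of weight and capacity $M$. Then $C':=w(E)=3kM$ and $f^*(C')=kM$.

Let $C:=M^2$, and let $S\subseteq E$ have weight at most $C$. The edges of $S$ in $H$ form a forest, and at most $M$ vertices of $H$ are joined to $s$ or $t$ by an edge of $S$. In a forest, any $M$ vertices can be separated from each other by deleting at most $M-1$ edges. These edges separate $s$ from $t$ in $(V,S)$. Hence $f^*(C)\le M$, and $\frac{C'}{C}(f^*(C)+M)\le6k$.
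\end{proof}

\section{Application to flows}\label{sec:flows}

In this section, we verify Assumption~\ref{as:main} for Examples~\ref{ex:classical} and~\ref{ex:potential} and bound the value $\Delta$ of a trunk.

For classical flows, let the certificate $x$ of $S$ be an acyclic maximum flow in $(V,S)$. Since $x\le u$, we have $f(T)\ge\lambda_x(T)$ for all $T\subseteq S$, which implies~\eqref{eq:FC}. If all capacities are at most $M$, then $\Delta\le2M$. Theorem~\ref{thm:main} now gives Corollary~\ref{cor:flows}(i).

For potential-based flows, we first recall why the objective is well defined. For $T\subseteq E$, minimize
\[
\sum_{e=\{v,v'\}\in T}\ \int_0^{|p_v-p_{v'}|}\phi_e(z)\,dz
\]
over all $p\in\R^V$ with $p_s=\bar p$ and $p_t=0$. Truncating $p$ to $[0,\bar p]^V$ increases no term, so the minimum is attained in this box. The function is differentiable, and its partial derivatives vanish at all $v\notin\{s,t\}$ exactly if flow is conserved. Thus $(V,T)$ has a potential-based flow, and by compactness it has one of largest value.

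After edges are deleted, the flow is determined by the flow laws, and we cannot choose its route. The next proposition shows that its value is nevertheless large whenever a good routing exists.

\begin{proposition}\label{prop:potential}
The objective in Example~\ref{ex:potential} satisfies Assumption~\ref{as:main}.
\end{proposition}

\begin{proof}
Monotonicity holds by definition. Let $f(S)>0$. Let $x$ be a potential-based flow of value $f(S)$ on a subset of $S$, extended by zero to $S$, and let $p$ be its potentials. The flow is acyclic because the potential strictly decreases along each edge of positive load.

Let $T\subseteq S$, and let $y$ be a flow in $(V,T)$ of value $\lambda:=\lambda_x(T)$ with $y_e\le x_e$ for all $e\in T$. Let $x'$ be a potential-based flow in $(V,T)$ with potentials $p'$. For $e=\{v,v'\}$, write $d_e:=|p_v-p_{v'}|$ and $d'_e:=|p'_v-p'_{v'}|$. For any flow, the sum over all edges of the load times the signed potential drop equals $\bar p$ times the value of the flow. Hence
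\begin{equation}
\sum_{e\in S}x_ed_e=\bar pf(S),\qquad\sum_{e\in T}x'_ed'_e=\bar p\val(x'),\qquad\sum_{e\in T}y_ed'_e\ge\bar p\lambda.\label{eq:energy}
\end{equation}

Let $\eta:=\lambda/(2f(S))\in[0,1]$. We claim that
\begin{equation}
\eta\,y_ed'_e\le x'_ed'_e+\eta^2x_ed_e\qquad\text{for all }e\in T.\label{eq:young}
\end{equation}
This is trivial if $x_e=0$, so assume $x_e=\phi_e(d_e)>0$. If $d'_e\ge\eta d_e$, then monotonicity and concavity of $\phi_e$ give $x'_e=\phi_e(d'_e)\ge\phi_e(\eta d_e)\ge\eta x_e\ge\eta y_e$. If $d'_e<\eta d_e$, then $\eta y_ed'_e\le\eta^2x_ed_e$. This proves~\eqref{eq:young}. Summing over $T$ and using~\eqref{eq:energy}, we obtain
\[
f(T)\ge\val(x')\ge\eta\lambda-\eta^2f(S)=\frac{\lambda^2}{4f(S)}.\qedhere
\]
\end{proof}

No edge $e$ carries more than $\phi_e(\bar p)$ in these certificates, so $\Delta\le2\max_{e\in E}\phi_e(\bar p)$. Theorem~\ref{thm:main} now gives Corollary~\ref{cor:flows}(ii).

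Finally, if weights and resistances are comparable, then a trunk is not much better than a cheapest path. This gives a guarantee for all budgets. Together with Proposition~\ref{prop:degree}, the following theorem proves Corollary~\ref{cor:flows}(iii).

\begin{theorem}
For potential-based flows of degree $r\ge1$ with $w(e)/\beta(e)\in[1,M]$ for all $e\in E$, the solution computed by $\alg$ is $4\rho M^{1/r}$-competitive.
\end{theorem}

\begin{proof}
We may assume that $s$ and $t$ are connected. All weights are positive, so $C_0$ is the weight of a cheapest $s$-$t$-path. This path has total resistance at most $C_0$, and hence $f^*(C_0)\ge(\bar p/C_0)^{1/r}$.

Let $S$ be a trunk with certificate $x$ and potentials $p$, and let $H$ be its set of heavy edges. Since $f(S)>0$, we have $w(S)\ge C_0$, and so $\beta(H)\ge w(H)/M\ge C_0/(2M)$. For $q\in(0,\bar p)$, no flow enters the set $\{v\in V\mid p_v>q\}$. The edges leaving this set therefore carry exactly $f(S)$, and at most one of them is heavy. Consequently, the open intervals between the potentials at the endpoints of the heavy edges are pairwise disjoint. Their lengths are $\beta(e)x_e^r$, so
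\[
\bar p\ge\sum_{e\in H}\beta(e)x_e^r\ge\frac{C_0}{2M}\Bigl(\frac{f(S)}2\Bigr)^r.
\]
This gives $f(S)\le2(2M\bar p/C_0)^{1/r}\le4M^{1/r}f^*(C_0)$. Hence $\Delta/f^*(C_0)\le4M^{1/r}$, and the claim follows from Theorem~\ref{thm:alg}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arora}
S.~Arora.
Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems.
\emph{J. ACM}, 45(5):753--782, 1998.

\bibitem{Bernstein}
A.~Bernstein, Y.~Disser, M.~Gro\ss, and S.~Himburg.
General bounds for incremental maximization.
\emph{Math. Program.}, 191:953--979, 2022.

\bibitem{Bienkowski}
M.~Bienkowski, J.~Blikstad, J.~Byrka, M.~Costa, Y.~Disser, and A.~Lutz.
Incremental submodular maximization: Better than greedy.
arXiv:2606.28558, 2026.

\bibitem{BirkhoffDiaz}
G.~Birkhoff and J.~B. Diaz.
Non-linear network problems.
\emph{Quart. Appl. Math.}, 13(4):431--443, 1956.

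\bibitem{Boerner}
P.~B\"orner, M.~Klimm, A.~Lutz, M.~E. Pfetsch, M.~Skutella, and L.~Strubberg.
Valid cuts for the design of potential-based flow networks.
arXiv:2503.22327, 2025.

\bibitem{CCKK}
D.~Chakrabarty, C.~Chekuri, S.~Khanna, and N.~Korula.
Approximability of capacitated network design.
In \emph{Proceedings of IPCO}, 2011.

\bibitem{Chan}
P.~H. Chan, L.~C. Lau, A.~Schild, S.~C. Wong, and H.~Zhou.
Network design for $s$-$t$ effective resistance.
arXiv:1904.03219, 2019.

\bibitem{CKS}
C.~Chekuri, S.~Khanna, and F.~B. Shepherd.
Multicommodity flow, well-linked terminals, and routing problems.
In \emph{Proceedings of STOC}, 2005.

\bibitem{DKLW}
Y.~Disser, M.~Klimm, A.~Lutz, and D.~Weckbecker.
Fractionally subadditive maximization under an incremental knapsack constraint with applications to incremental flows.
arXiv:2106.14454, 2021.

\bibitem{DKSW}
Y.~Disser, M.~Klimm, K.~Schewior, and D.~Weckbecker.
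Incremental maximization via continuization.
arXiv:2305.01310, 2023.

\bibitem{DW}
Y.~Disser and D.~Weckbecker.
Incremental maximization for a broad class of objectives.
In \emph{Proceedings of ESA}, 2025.

\bibitem{ErdosSachs}
P.~Erd\H{o}s and H.~Sachs.
Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl.
\emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem{Feige}
U.~Feige.
On maximizing welfare when utility functions are subadditive.
\emph{SIAM J. Comput.}, 39(1):122--142, 2009.

\bibitem{Gross}
M.~Gro\ss, M.~E. Pfetsch, L.~Schewe, M.~Schmidt, and M.~Skutella.
Algorithmic results for potential-based flows: Easy and hard cases.
\emph{Networks}, 73(3):306--324, 2019.

\bibitem{HartlineSharp}
J.~Hartline and A.~Sharp.
Incremental flow.
\emph{Networks}, 50(1):77--85, 2007.

\bibitem{Kalinowski}
T.~Kalinowski, D.~Matsypura, and M.~W.~P. Savelsbergh.
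Incremental network design with maximum flows.
\emph{Eur. J. Oper. Res.}, 242(1):51--62, 2015.

\bibitem{Karger}
D.~R. Karger.
Random sampling in cut, flow, and network design problems.
\emph{Math. Oper. Res.}, 24(2):383--413, 1999.

\bibitem{Lin}
G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson.
A general approach for incremental approximation and hierarchical clustering.
\emph{SIAM J. Comput.}, 39(8):3633--3669, 2010.

\bibitem{Lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.}, 48(2):277--289, 1952.

\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem.
\emph{Ann. of Math.}, 182(1):327--350, 2015.

\bibitem{MegowMestre}
N.~Megow and J.~Mestre.
Instance-sensitive robustness guarantees for sequencing with unknown packing and covering constraints.
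In \emph{Proceedings of ITCS}, pages 495--504, 2013.

\bibitem{SaranurakWang}
T.~Saranurak and D.~Wang.
Expander decomposition and pruning: Faster, stronger, and simpler.
In \emph{Proceedings of SODA}, 2019.

\end{thebibliography}

\end{document}
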